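# The Worst-Case Price of Preset Parameters in the Random Incremental Huber Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random incremental penalty method of Nedić and Tatarenko minimizes a convex function under many linear inequalities by sampling one Huber penalty per iteration. Its penalty parameter grows with time, so the regularity constant $\kappa$ of the constraints need not be known. We determine what this costs in the worst case over normalized problems, with $\kappa$ measured for the given right-hand side. We allow any stepsizes, penalty parameters and averaging weights fixed before the run. We require only that the penalty steps be bounded and, in the strongly convex case, that the stepsizes after the first be at most the inverse modulus.

After $t$ iterations, every such schedule is matched by one with a constant penalty parameter, up to a constant factor and for all $\kappa\ge5$ at once. An error bound $C\kappa^pt^{-r}$ is attainable exactly when $r\le p/(p+2)$ for strongly convex objectives, and exactly when $r\le p/(2p+4)$ for convex objectives with $t$ known in advance. A bound $\Psi(\kappa)\ln^\epsilon t/t$ forces $\Psi(\kappa)\ge\exp(c\kappa^{2/\epsilon})$ for large $\kappa$. Finally, on a fixed strongly convex problem, with the original stepsizes and weights and with monotone parameters, the error is linear rather than quadratic in the penalty parameter. An example shows that this order is exact.

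**Key words.** Convex minimization, linear constraints, Huber penalty, incremental methods, lower bounds

## 1. Introduction

This paper concerns the problem
$$\min f(x),\quad\text{s.t. } x\in X=\bigcap_{i=1}^mX_i,\qquad X_i=\{x\in\mathbb R^n\mid\langle a_i,x\rangle\le b_i\},\tag{1.1}$$
where $f$ is convex and $m$ is so large that an iteration can use only one sampled constraint. The analysis of such iterations rests on a *regularity constant* $\kappa$ satisfying
$$\operatorname{dist}(x,X)\le\frac\kappa m\sum_{i=1}^m\operatorname{dist}(x,X_i)\qquad\text{for all }x\in\mathbb R^n.\tag{1.2}$$
A finite $\kappa$ exists by Hoffman's lemma [6], but it is rarely known.

Random projection methods [4, 10, 11] do not need $\kappa$ as an input. Exact distance penalties [1] and their Huber smoothings [15] require a penalty parameter above a threshold, and the usual estimate of this threshold is proportional to $\kappa$. The softplus method of [8] has a similar threshold, expressed through the multipliers.

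Nedić and Tatarenko avoid the threshold by letting the penalty parameter $\gamma_k$ tend to infinity. In [12] they take $\gamma_k=k^{1/4}$ and obtain mean squared error $O(1/\sqrt t)$ for smooth strongly convex $f$. In [13] they take a power of $\ln k$. This gives function value errors $O(\ln^{1/2+\epsilon}t/\sqrt t)$ for convex $f$ and $O(\ln^\epsilon t/t)$ for strongly convex $f$, which improves the logarithmic factors of [5]. The constants are described there as linear in $m$ and in the Hoffman constant $\beta$, which enters the proofs only through (1.2) with $\kappa=m\beta$. The method has since been combined with adaptive sampling in [9].

The estimates of [13] are asymptotic, and they suggest that ignorance of $\kappa$ is almost free. We show that it is expensive for guarantees that hold at every $t$, and that no preset schedule satisfying Assumption 2 below avoids the expense. To each such schedule and each horizon $t$ there corresponds a number $\gamma\in[1,\sqrt t]$ such that the worst-case error is at least a constant times the following.

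| objective | $5\le\kappa\le\gamma$ | $\kappa>\gamma$, $\kappa\ge5$ |
|---|---|---|
| convex | $\gamma/\sqrt t$ | $\sqrt t/\gamma$ |
| strongly convex | $\gamma^2/t$ | $1$ |

A constant penalty parameter of order $\gamma$ attains these values. Thus the method pays, already at $\kappa=5$, the full price of the largest $\kappa$ that it can handle at all.

In particular, a constant that is linear in $\kappa$ permits only the rates $t^{-1/6}$ in the convex case and $t^{-1/3}$ in the strongly convex case. The rates of [13] require constants exponential in a power of $\kappa$. For the same factor $\kappa^2$, random projections achieve twice the exponent of the best admissible schedule.

The main ingredient is an example with five constraints in the plane. Two of them form an equality, around which the iterates are forced to oscillate. Two slightly tilted constraints convert the oscillation into a drift along $X$. The fifth keeps $\kappa$ bounded. The tilt depends on $t$, so it matters that $\kappa$ refers to the given $b_i$: the Hoffman constant that is uniform over all right-hand sides is not bounded in this family.

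We therefore also study fixed problems. For the strongly convex schedule $\gamma_k=\ln^\alpha k$ of [13], we improve the estimate $O(\ln^{2\alpha}t/t)$ to $O(\ln^\alpha t/t)$ and give one problem on which this order is attained.

The closest lower bounds that we know concern other unknown parameters. Yang et al. [16] show that stochastic gradient descent with stepsizes proportional to $1/\sqrt k$ depends exponentially on an unknown smoothness constant. Carmon and Hinder [3] bound the price of an unknown distance or Lipschitz constant. We know of no earlier lower bound for incremental penalty methods with time-varying parameters.

Section 2 describes the method and the problem classes. Section 3 proves the lower bounds, and Section 4 gives matching upper bounds and the attainable rates. Section 5 treats fixed problems, and Section 6 concludes.

## 2. Problem Formulation and the Penalty Method

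We take $\|a_i\|=1$ and $X\ne\emptyset$. We write $d(x)=\operatorname{dist}(x,X)$ and $\zeta^+=\max\{\zeta,0\}$, and we denote the optimal value by $f^*$. The method starts at a deterministic point $x_1$ and computes
$$x_{k+1}=x_k-s_kg_k-u_k\,q_k\big(\langle a_{i_k},x_k\rangle-b_{i_k}\big)a_{i_k},\qquad u_k=s_k\gamma_k,\qquad \bar x_t=\sum_{k=1}^tw_kx_k.\tag{2.1}$$
Here $g_k\in\partial f(x_k)$, the indices $i_k$ are independent and uniform on $\{1,\dots,m\}$, and $q_k$ is the derivative of the penalty function. The Huber penalty of [13] has
$$q_k(\zeta)=\min\Big\{1,\frac{(\zeta+\delta_k)^+}{2\delta_k}\Big\},\qquad\delta_k>0.\tag{2.2}$$

Fix $M\ge1$ and $B\ge1$. The value $\mu=0$ denotes the convex case and $\mu=1$ the strongly convex case.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ has bounded level sets, and $f-\frac\mu2\|\cdot\|^2$ is convex. Some solution $x^*$ satisfies $\|x_1-x^*\|\le1$ and
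$$\|g\|\le M(1+\mu\|x-x^*\|)\qquad\text{for all }x\in\mathbb R^n,\ g\in\partial f(x).$$

A *schedule* $\sigma$ of length $t$ is a list $(s_k,\gamma_k,q_k,w_k)_{k\le t}$. It may depend on $t$, $\mu$ and $M$, but not on the problem or on the run. We call it *admissible* if it satisfies the following assumption.

**Assumption 2.** We have $s_k>0$, $\gamma_k\ge0$, $w_k\ge0$ and $\sum_kw_k=1$. Each $q_k:\mathbb R\to[0,1]$ is nondecreasing, with $q_k(0)\ge\frac12$ and $q_k(\zeta)\to0$ as $\zeta\to-\infty$. Moreover, $u_k\le B$ for all $k$, and $\mu s_k\le1$ for $k\ge2$.

No monotonicity in $k$ is required. The assumption covers Huber and softplus penalties with arbitrary smoothing parameters, the last iterate, and all the usual averages. For a suitable $B$, it covers the schedules of [13, Propositions 4 and 5].

Let $\mathcal P_\mu(\kappa)$ be the class of instances, with any $n$ and $m$, that satisfy Assumption 1 and (1.2). An instance includes $x_1$ and the choice of subgradients. With the error measure of [13], define
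$$\mathcal E_\mu(\sigma,\kappa)=\sup_{\mathcal P_\mu(\kappa)}\big|\mathbb E f(\bar x_t)-f^*\big|.$$
This quantity is nondecreasing in $\kappa$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $M$ and $B$.

The upper bounds hold for a stronger measure. Some $g^*\in\partial f(x^*)$ satisfies $\langle g^*,x-x^*\rangle\ge0$ on $X$, so $f^*-f(x)\le Md(x)$ for all $x$. Hence the convex function
$$G(x)=f(x)-f^*+2Md(x)$$
dominates both $|f(x)-f^*|$ and $d(x)$.

We use the following relation from [13, Lemma 5].

**Lemma 1.** *For the penalty (2.2) and every $x\in X$,*
$$\|x_{k+1}-x\|^2\le(1-\mu s_k)\|x_k-x\|^2+2s_k(f(x)-f(x_k))-2u_k\operatorname{dist}(x_k,X_{i_k})+\tfrac12u_k\delta_k+(s_k\|g_k\|+u_k)^2.$$

*Proof.* Expand the square and apply the subgradient inequalities for $f$ and for the sampled penalty. That penalty is at most $\delta_k/4$ at $x$ and at least $\operatorname{dist}(x_k,X_{i_k})$ at $x_k$. ∎

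## 3. Lower Bounds for Time-varying Penalty Parameters

Fix an admissible schedule $\sigma$ of length $t\ge3$. Put $\rho_1=1$ and $\rho_k=1-\mu s_k\in[0,1]$ for $k\ge2$. Define
$$T_k=\sum_{j=1}^ks_j,\qquad v_1=0,\quad v_{k+1}=\rho_kv_k+u_k,\qquad S=\sum_{k=1}^tw_kT_{k-1},\qquad U=\sum_{k=1}^tw_kv_k.$$
We show that $U$ must be large for the method to solve problems with large $\kappa$, and small for it to be accurate when $\kappa=5$.

### 3.1. A rarely sampled constraint

**Lemma 2.** *Let $m\ge1$ be an integer.*

*(a) If $\mu=0$ and $mS\ge4U$, then $\mathcal E_0(\sigma,m)\ge S/2$.*

*(b) If $\mu=1$ and $m\ge4BU$, then $\mathcal E_1(\sigma,m)\ge1/4$.*

*Proof.* Let $n=1$ and $x_1=0$. The first constraint is $x\ge\mu$, and the other $m-1$ are $x\ge-D$. Here $D>T_t$ is so large that $q_k(T_t-D)\le1/m$ for all $k\le t$. Then (1.2) holds with $\kappa=m$. Whenever $x_k\ge-T_t$, we have
$$x_{k+1}=x_k-s_kg_k+u_k\tau_k,\qquad0\le\tau_k\le\chi_k:=\mathbf 1\{i_k=1\}+1/m.$$
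The variables $\chi_k$ are independent, with mean $2/m$ and variance at most $1/m$.

(a) Let $f(x)=|x+D|$, so that $x^*=0$. By induction, $x_k\ge-T_{k-1}$ and $g_k=1$. Thus
$$\mathbb Ef(\bar x_t)-f^*=\mathbb E\bar x_t\le-S+2U/m\le-S/2.$$

(b) Let $f(x)=x^2/2$, so that $x^*=1$ and $f^*=1/2$. Since $x_1=0$, we have $x_{k+1}=\rho_kx_k+u_k\tau_k\ge0$ for all $k$. Hence $\bar x_t=\sum_j\lambda_j\tau_j$, where
$$\lambda_j=u_j\sum_{k>j}w_k\prod_{j<l<k}\rho_l\in[0,B],\qquad\sum_j\lambda_j=U.$$
It follows that
$$\mathbb E\bar x_t^2\le\mathbb E\Big(\sum_j\lambda_j\chi_j\Big)^2\le\Big(\frac{2U}m\Big)^2+\frac{BU}m\le\frac12.$$
Therefore $\mathbb Ef(\bar x_t)\le1/4$. ∎

**Remark 1.** For $s_k=2/k$ and $\gamma_k=\ln k$, we may take $B=1$, and $U\le\ln t$. With $m=100$, the error in (b) is at least $1/4$ for $t\le e^{25}\approx7\cdot10^{10}$. The next subsection shows that every admissible schedule with a near-optimal guarantee has a delay of this kind.

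### 3.2. Five constraints in the plane

Write $x=(y,z)\in\mathbb R^2$. For $0<\theta\le3/5$ and $\bar\theta=\sqrt{1-\theta^2}\ge4/5$, consider
$$y\le0,\qquad-y\le0,\qquad\bar\theta y-\theta z\le0,\qquad-\bar\theta y-\theta z\le0,\qquad-z\le0.\tag{3.1}$$
Here $X=\{0\}\times[0,\infty)$ and $d(x)\le|y|+(-z)^+$. Thus (1.2) holds with $\kappa=5$ for every $\theta$.

Outside the wedge $\bar\theta|y|<\theta z$, a tilted constraint raises $z$. Inside it, one of the first two constraints displaces $y$. The function $z+\frac\theta5|y|$ records both effects, whatever the length of the step.

**Lemma 3.** *Let $q$ be as in Assumption 2, and let $\rho\in[0,1]$, $u\ge0$ and $x=(y,z)$. Put $(\xi,\eta)=-q(\langle a_i,x\rangle)a_i$, where $i$ is uniform over the constraints (3.1). Then $\eta\ge0$, $|\xi|\le1$, $y\,\mathbb E\xi\le0$, and*
$$\mathbb E\Big[u\eta+\frac\theta5|\rho y+u\xi|\Big]\ge\frac\theta5\rho|y|+\frac{\theta u}{50}-\frac{\theta^2}2\rho z^+.\tag{3.2}$$

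*Proof.* The first two claims are immediate. By symmetry we may assume $y\ge0$. Since $q$ is nondecreasing with values in $[0,1]$,
$$\mathbb E\xi=-\tfrac15\big[q(y)-q(-y)\big]-\tfrac{\bar\theta}5\big[q(\bar\theta y-\theta z)-q(-\bar\theta y-\theta z)\big]\in\big[-\tfrac25,0\big].$$
This gives the third claim.

Suppose that $\bar\theta y\ge\theta z$. The third constraint then gives $\mathbb E\eta\ge\theta/10$. Also, $\mathbb E|\rho y+u\xi|\ge\rho y-2u/5$. Since $\frac1{10}-\frac2{25}=\frac1{50}$, relation (3.2) follows.

Suppose that $\bar\theta y<\theta z$, so that $y\le\frac54\theta z^+$. The first constraint gives $\mathbb E|\xi|\ge1/10$. Hence
$$\mathbb E|\rho y+u\xi|\ge\frac u{10}-\rho y\ge\rho y+\frac u{10}-\frac52\rho\theta z^+.$$
Multiplying by $\theta/5$ and using $\eta\ge0$ gives (3.2). ∎

The gain in (3.2) is of order $\theta$, while the relative loss is of order $\theta^2$. With $\theta=1/\sqrt t$, the losses of all $t$ steps cost only a constant factor.

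**Lemma 4.** *Let $H=(U-400B)^+/(200\sqrt t)$ and $\hat H=\max\{1,H\}$.*

*(a) If $\mu=0$, then $\mathcal E_0(\sigma,5)\ge\min\{1/2,\hat H^2/(4S)\}$, with the convention $1/0=\infty$.*

*(b) If $\mu=1$, then $\mathcal E_1(\sigma,5)\ge\max\{H^2/2,\,1/(8t)\}$.*

*Proof.* We use (3.1) with $\theta=1/\sqrt t$. In both cases below, $x^*=0$ and $f^*=0$.

For $\mu=1$, take $f(x)=\|x\|^2/2$ and $x_1=0$, and put $Z_k=z_k$.

For $\mu=0$, take $x_1=(0,1)$ and
$$f(y,z)=\epsilon\max\{|z|,\,|y|-Bt\},\qquad\epsilon=\min\{1,\hat H/(2S)\},$$
and put $Z_k=z_k+\epsilon T_{k-1}$. By induction, $|y_k|\le B(k-1)$ for $k\le t$, so $f=\epsilon|z|$ near these iterates.

In both cases $y_1=0$. With $(\xi_k,\eta_k)$ as in Lemma 3, we have
$$y_{k+1}=\rho_ky_k+u_k\xi_k,\qquad Z_{k+1}\ge\rho_kZ_k+u_k\eta_k,\qquad Z_k\ge z_k^+.$$
Let $V_k=Z_k+\frac\theta5|y_k|$. Applying (3.2) conditionally on the past, and using $z_k^+\le V_k$, we get
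$$\mathbb EV_{k+1}\ge\Big(1-\frac1{2t}\Big)\rho_k\,\mathbb EV_k+\frac{\theta u_k}{50}.$$
By induction, for $k\le t$,
$$\mathbb EV_k\ge\Big(1-\frac1{2t}\Big)^k\frac{\theta v_k}{50}\ge\frac{\theta v_k}{100}.$$

Next we remove the contribution of $y_k$. Lemma 3 gives
$$\mathbb Ey_{k+1}^2\le\rho_k^2\,\mathbb Ey_k^2+u_k^2\le\rho_k\,\mathbb Ey_k^2+Bu_k.$$
Thus $\mathbb Ey_k^2\le Bv_k$, and $\mathbb E|y_k|\le\sqrt{Bv_k}\le v_k/40+10B$. Consequently, $\mathbb EZ_k\ge\theta(v_k-400B)/200$. Since also $Z_k\ge0$,
$$\sum_kw_k\,\mathbb EZ_k\ge H.$$

(a) Here $Z_k\ge Z_1=1$, so $\mathbb E\bar z_t\ge\hat H-\epsilon S\ge\hat H/2$. Hence $\mathbb Ef(\bar x_t)\ge\epsilon\hat H/2$, which gives the claim.

(b) Jensen's inequality gives $\mathbb Ef(\bar x_t)\ge H^2/2$.

The bound $1/(8t)$ comes from the classical example in [14, Section 3.2]. In $\mathbb R^{t+1}$, take
$$f(x)=\tfrac12\max_{j\le t}x^{(j)}+\tfrac12\|x\|^2,$$
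the single constraint $x^{(t+1)}\le0$, and $x_1=0$. The solution is $-\frac1{2t}(1,\dots,1,0)$, the optimal value is $-1/(8t)$, and Assumption 1 holds. Choose subgradients by the smallest maximizing index. Then $x_k^{(j)}=0$ for $k\le j\le t$, so $f(\bar x_t)\ge0$. ∎

Eliminating $U$ and $S$ gives a relation between the two errors that does not involve the parameters.

**Proposition 1.** *Let $\sigma$ be admissible of length $t\ge3$. Put $\varepsilon=\mathcal E_\mu(\sigma,5)$ and $C_0=2\cdot10^4B^2$, and let $\kappa\ge5$.*

*(a) If $\mu=0$, $\varepsilon<1/2$ and $\kappa\ge C_0\varepsilon\sqrt t$, then $\mathcal E_0(\sigma,\kappa)\ge1/(8\varepsilon)$.*

*(b) If $\mu=1$ and $\kappa\ge C_0\sqrt{\varepsilon t}$, then $\mathcal E_1(\sigma,\kappa)\ge1/4$.*

*Proof.* By Lemma 4, $\varepsilon>0$. We apply Lemma 2 with $m=\lfloor\kappa\rfloor\ge\kappa/2$, using $U\le200H\sqrt t+400B$.

(a) Lemma 4 gives $S\ge\hat H^2/(4\varepsilon)\ge1/(4\varepsilon)$. Since $U\le600B\hat H\sqrt t$, we have $4U/S\le9600B\varepsilon\sqrt t\le m$.

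(b) Lemma 4 gives $H\le\sqrt{2\varepsilon}$ and $1\le\sqrt{8\varepsilon t}$. Thus $U\le1000B\sqrt{2\varepsilon t}$, and $4BU\le m$. ∎

## 4. Attainable Convergence Rates

### 4.1. Preliminary results

The upper bounds follow the analysis of [13], with an explicit account of the iterations in which $\gamma_k$ is too small. In this subsection the instance belongs to $\mathcal P_\mu(\kappa)$, the penalty is (2.2) with $\delta_k\le u_k$, and $1\le\gamma_1\le\dots\le\gamma_t$.

Let $R_k=\|x_k-x^*\|$, and let $N$ be the number of $k\le t$ with $\gamma_k<2M\kappa$. If $\|g_k\|\le C$, then Lemma 1, relation (1.2) and $d(x_k)\le R_k$ give
$$\mathbb ER_{k+1}^2\le(1-\mu s_k)\mathbb ER_k^2-2s_k\mathbb EG(x_k)+4Ms_k\mathbb ER_k\,\mathbf 1\{k\le N\}+Cu_k^2.\tag{4.1}$$

**Lemma 5.** *(a) Let $\mu=0$, $\sum_{k\le t}u_k^2\le1$ and $w_k\propto s_k$. Then*
$$\mathbb EG(\bar x_t)\le C(1+T_N^2)/T_t.$$

*(b) Let $\mu=1$, $k_0\ge12M^2$, $s_k=2/(k+k_0)$, $\gamma_k^2\le(k+k_0)/2$ and $w_k\propto k+k_0-1$. Then*
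$$\mathbb EG(\bar x_t)\le C(k_0+N+\gamma_t^2)/t.$$

*Both schedules are admissible.*

*Proof.* (a) Here $u_k\le1$ and $\|g_k\|\le M$. Lemma 1 gives
$$R_{k+1}^2\le R_k^2+2Ms_kR_k+Cu_k^2.$$
If $N\ge1$, then $R=\max_{k\le N}R_k$ satisfies $R^2\le C+2MT_NR$, so $R\le C(1+T_N)$ surely. Now sum (4.1) over $k\le t$ and use the convexity of $G$.

(b) Here $u_k^2\le s_k\le1/(6M^2)$, so the schedule is admissible. We have $f^*-f(x_k)\le MR_k-R_k^2/2\le M^2/2$ and
$$(s_k\|g_k\|+u_k)^2\le3s_k^2M^2(1+R_k^2)+3u_k^2\le\tfrac12s_k(1+R_k^2)+3s_k.$$
Lemma 1 yields $R_{k+1}^2\le(1-s_k/2)R_k^2+5M^2s_k$. Thus $R_k^2\le10M^2$ surely, and (4.1) applies.

Multiply (4.1) by $\lambda_k=(k+k_0)(k+k_0-1)$. We have $\lambda_k(1-s_k)=\lambda_{k-1}$, $\lambda_ks_k=2(k+k_0-1)$ and $\lambda_ku_k^2\le4\gamma_t^2$. Summation gives
$$\sum_{k=1}^t\lambda_ks_k\,\mathbb EG(x_k)\le k_0^2+CN(t+k_0)+Ct\gamma_t^2.$$
Divide by $\sum_k\lambda_ks_k\ge t(t+k_0)$ and use the convexity of $G$. ∎

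### 4.2. The optimal trade-off

Let $\nu=(1+\mu)/2$. For $1\le\gamma\le\sqrt t$, the table in Section 1 is the function
$$F_t(\gamma,\kappa)=\begin{cases}(\gamma^2/t)^{\nu}&\text{if }\kappa\le\gamma,\\ (\gamma^2/t)^{\nu-1}&\text{if }\kappa>\gamma.\end{cases}$$
The following is our main result.

**Proposition 2.** *Let $\mu\in\{0,1\}$ and $t\ge3$.*

*(a) For every admissible schedule $\sigma$ of length $t$, there is $\gamma\in[1,\sqrt t]$ such that*
$$\mathcal E_\mu(\sigma,\kappa)\ge cF_t(\gamma,\kappa)\qquad\text{for all }\kappa\ge5.$$

*(b) For every $\gamma\in[1,\sqrt t]$, there is an admissible Huber schedule $\sigma'$ of length $t$ with $\gamma_k\equiv2M\gamma$ such that*
$$\mathcal E_\mu(\sigma',\kappa)\le CF_t(\gamma,\kappa)\qquad\text{for all }\kappa\ge5.$$

*Proof.* (a) Let $\varepsilon=\mathcal E_\mu(\sigma,5)$ and $\gamma'=C_0\varepsilon^{1/(2\nu)}\sqrt t$, which is the threshold in Proposition 1. If $\gamma'\ge\sqrt t$, then $\varepsilon\ge C_0^{-2}$. We take $\gamma=\sqrt t$, for which $F_t\equiv1$.

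Otherwise $\varepsilon<1/2$, and we take $\gamma=\max\{1,\gamma'\}$. If $5\le\kappa\le\gamma$, then $\gamma=\gamma'$ and
$$\mathcal E_\mu(\sigma,\kappa)\ge\varepsilon=C_0^{-2\nu}(\gamma^2/t)^\nu.$$
If $\kappa>\gamma$, Proposition 1 applies. It gives the bound $1/4$ for $\mu=1$, and the bound $1/(8\varepsilon)\ge\sqrt t/\gamma$ for $\mu=0$.

(b) Apply Lemma 5 with $\delta_k=u_k$. For $\mu=0$, take $u_k=1/\sqrt t$, so that $T_t=\sqrt t/(2M\gamma)$. For $\mu=1$, take $k_0=12M^2\gamma^2$. In both cases $N=0$ if $\kappa\le\gamma$, and $N=t$ otherwise. ∎

We call a bound *attainable* if there are admissible schedules $\sigma_t$, independent of $\kappa$, for which it dominates $\mathcal E_\mu(\sigma_t,\kappa)$ for all $t\ge3$ and $\kappa\ge5$.

**Corollary 1.** *Let $\omega_t\ge1$ and $\Psi:[5,\infty)\to(0,\infty)$. If $\Psi(\kappa)(\omega_t^2/t)^\nu$ is attainable, then there is $c'>0$, depending only on $B$ and $\Psi(5)$, such that*
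$$\Psi(\kappa)\ge c't/\omega_t^2\qquad\text{whenever }\omega_t<c'\kappa.\tag{4.2}$$
*Conversely, the bound is attainable if $\Psi\ge C$ and $\Psi(\kappa)\ge Ct/\omega_t^2$ whenever $\omega_t<\kappa$. In particular:*

*(a) No bound $\Psi(\kappa)t^{-\nu}$ is attainable.*

*(b) For $\omega_t=\ln^\alpha t$ with $\alpha>0$, the least possible order of $\ln\Psi(\kappa)$ as $\kappa\to\infty$ is $\kappa^{1/\alpha}$.*

*(c) For $p,r>0$, some constant multiple of $\kappa^pt^{-r}$ is attainable if and only if $r\le\nu p/(p+2)$.*

*Proof.* Let $\gamma$ be the number that Proposition 2(a) assigns to $\sigma_t$. The constant $c$ there depends only on $B$. Since $F_t(\gamma,5)\ge(\gamma^2/t)^\nu$, we have $\gamma\le K\omega_t$ with $K=\max\{1,(\Psi(5)/c)^{1/(2\nu)}\}$. For $\kappa>K\omega_t$, it follows that
$$\Psi(\kappa)(\omega_t^2/t)^\nu\ge c(\gamma^2/t)^{\nu-1}\ge(c/K)(\omega_t^2/t)^{\nu-1}.$$
This proves (4.2). The converse is Proposition 2(b) with $\gamma=\min\{\omega_t,\sqrt t\}$.

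For (a), put $\omega_t=1$, fix $\kappa>1/c'$, and let $t\to\infty$ in (4.2).

For (b), use $t=\lfloor\exp((c'\kappa/2)^{1/\alpha})\rfloor$ in (4.2). The converse applies with $\Psi(\kappa)=C\exp(\kappa^{1/\alpha})$.

For (c), part (a) lets us assume $r=\nu(1-2a)$ with $0<a<1/2$, that is, $\omega_t=t^a$. The least order of $\Psi$ is then $\kappa^{1/a-2}$. The condition $p\ge1/a-2$ is equivalent to $r\le\nu p/(p+2)$. ∎

The rates of [13] correspond to $\alpha=1/2+\epsilon$ in the convex case and to $\alpha=\epsilon/2$ in the strongly convex case.

**Remark 2.** Knowledge of $t$ matters little in (c). Take $\gamma_k=k^{1/(p+2)}$ and $r=\nu p/(p+2)$, and let constants depend on $p$. Then $N\le\min\{t,(2M\kappa)^{p+2}\}$.

- For $\mu=1$, we have $N/t\le(N/t)^r\le C\kappa^pt^{-r}$. Lemma 5(b) with a large constant $k_0$ gives the bound $C\kappa^pt^{-r}$ at every $t$.
- For $\mu=0$, take $u_k=1/(2\sqrt k\ln(k+1))$. Then $T_N^2\le C\kappa^p$ and $T_t\ge ts_t$, so Lemma 5(a) gives $C\kappa^pt^{-r}\ln(t+1)$.

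The growth $\gamma_k=k^{1/4}$ used in [12] is thus optimal for $p=2$.

**Remark 3.** The obstruction is not caused by constraint sampling. Consider the projection step $x_{k+1}=\Pi_{X_{i_k}}[x_k]-s_kg_k$. The standard argument (cf. [10, 11]) gives
$$R_{k+1}^2\le(1-\mu s_k)R_k^2+2s_k(f^*-f(x_k))-\tfrac12\operatorname{dist}^2(x_k,X_{i_k})+3s_k^2\|g_k\|^2.$$
By (1.2), the conditional mean of $\frac12\operatorname{dist}^2(x_k,X_{i_k})$ is at least
$$d(x_k)^2/(2\kappa^2)\ge4Ms_kd(x_k)-8M^2\kappa^2s_k^2.$$
Take $s_k=1/\sqrt t$ for $\mu=0$ and $s_k=2/(k+12M^2)$ for $\mu=1$. The subgradients are bounded as in Lemma 5, and (4.1) holds with $N=0$ and with $\kappa s_k$ in place of $u_k$. This gives the error $C\kappa^2t^{-\nu}$. By Corollary 1(c), admissible penalty schedules cannot improve on the exponent in $\kappa^2t^{-\nu/2}$. Projections escape Lemma 3 because their step vanishes on the boundary of $X_i$, whereas $q_k(0)\ge1/2$.

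## 5. Exact Rate on a Fixed Strongly Convex Problem

The quadratic dependence on $\gamma$ in Proposition 2 comes from a wedge that narrows with $t$. When the normals are fixed, the penalty steps alone cannot carry the iterates far. This is the phenomenon behind the perceptron cycling theorem [2].

We use a Lyapunov function of a type known from the Lipschitz theory of polyhedral play and stop operators; see [7], where to our recollection the idea is attributed to V. Lovicar. We include a proof of the version that we need.

**Lemma 6.** *There are a constant $\Lambda$, depending only on $a_1,\dots,a_m$, and functions $\Phi_h:\mathbb R^n\to\mathbb R$, nondecreasing in $h>0$, such that*
$$\|e\|^2\le\Phi_h(e)\le\|e\|^2+\Lambda^2h^2.$$
*Moreover, for all $e$ and $h$ there is $\hat e$ with $\|\hat e-e\|\le\Lambda h$ such that*

*(a) $\Phi_h(e)\le\Phi_h(e')+2\langle\hat e,e-e'\rangle$ for all $e'$;*

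*(b) $\langle a_i,\hat e\rangle\ge0$ whenever $\langle a_i,e\rangle\ge-h$.*

*Proof.* Let $L$ range over the subspaces $\bigcap_{i\in I}a_i^\perp$ with $I\subseteq\{1,\dots,m\}$, including $\mathbb R^n$. Let $P_L$ be the orthogonal projection onto $L$, and let $a_*$ be the smallest nonzero value of $\|P_La_i\|$. Define
$$\ell_0=0,\qquad\ell_{j+1}^2=\ell_j^2+\frac{(2+\ell_j)^2}{a_*^2},\qquad\Phi_h(e)=\max_L\big\{\|P_Le\|^2+\ell_{\operatorname{codim}L}^2h^2\big\}.$$
The two-sided bound holds with $\Lambda=\ell_n$.

Let $L$, of codimension $j$, attain the maximum at $e$, and put $\hat e=P_Le$. Comparison with $\mathbb R^n$ gives $\|\hat e-e\|\le\ell_jh$. Part (a) follows from the convexity of $\|P_L\cdot\|^2$.

For (b), if $P_La_i=0$, then $\langle a_i,\hat e\rangle=0$. Otherwise $L'=L\cap a_i^\perp$ has codimension $j+1$, and comparison with $L'$ gives
$$\frac{\langle a_i,\hat e\rangle^2}{\|P_La_i\|^2}=\|P_Le\|^2-\|P_{L'}e\|^2\ge\frac{(2+\ell_j)^2h^2}{a_*^2}.$$
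Thus $|\langle a_i,\hat e\rangle|\ge(2+\ell_j)h$. Since $\langle a_i,\hat e\rangle\ge-(1+\ell_j)h$, this inner product is positive. ∎

**Proposition 3.** *Let $\mu=1$, $s_k=2/k$ and $w_k\propto k$, and use the penalty (2.2). Suppose that $\gamma_k\to\infty$ and that, for all large $k$, we have $\gamma_{k+1}\ge\gamma_k$, $u_{k+1}\le u_k$ and $\delta_k\le u_k$.*

*(a) On every instance satisfying Assumption 1, $\mathbb EG(\bar x_t)=O(\gamma_t/t)$, with a constant depending on the instance and the schedule.*

*(b) For the constraints (3.1) with $\theta=1/2$, the objective $f(x)=z^++\|x\|^2/2$ and $x_1=0$,*
$$\liminf_{t\to\infty}\frac t{\gamma_t}\big(\mathbb Ef(\bar x_t)-f^*\big)\ge\frac4{25}.$$

*Proof.* (a) Let $k$ be large, and let $K$ denote constants that depend on the instance and the schedule. Put $e_k=x_k-x^*$ and $\phi_k=\Phi_{2u_k}(e_k)$. Write $e_{k+1}=e'-s_kg_k$, where $e'=e_k-\tau a_{i_k}$ and $0\le\tau\le u_k$.

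If $\tau>0$, then
$$\langle a_{i_k},e_k\rangle\ge\langle a_{i_k},x_k\rangle-b_{i_k}>-\delta_k,$$
so $\langle a_{i_k},e'\rangle\ge-2u_k$. Lemma 6 at $e'$ therefore gives $\Phi_{2u_k}(e')\le\phi_k$. This also holds when $\tau=0$.

Lemma 6 at $e_{k+1}$, together with $u_{k+1}\le u_k$, now gives
$$\phi_{k+1}\le\phi_k-2s_k\langle\hat e,g_k\rangle,\qquad\|\hat e-e_k\|\le(2\Lambda+1)u_k+s_k\|g_k\|.$$
We use strong convexity, the bound $\|e_k\|^2\ge\phi_k-4\Lambda^2u_k^2$, and the boundedness of $u_k$ to obtain
$$\phi_{k+1}\le(1-s_k)\phi_k+2s_k(f^*-f(x_k))+Ks_ku_k(1+\|g_k\|)+2s_k^2\|g_k\|^2.\tag{5.1}$$
We have $f^*-f(x_k)\le M^2/2$ and $\|g_k\|\le M(1+\sqrt{\phi_k})$. By Young's inequality and $s_k\to0$, relation (5.1) implies $\phi_{k+1}\le(1-s_k/2)\phi_k+Ks_k$. The iterates are therefore bounded by a deterministic constant, and the last two terms of (5.1) are at most $Ks_ku_k$.

Next apply Lemma 1 with $x=\Pi_X[x_k]$, for which $f(x)-f(x_k)\le Kd(x_k)$. Since $\gamma_k\to\infty$, relation (1.2) gives
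$$\mathbb Ed(x_{k+1})^2\le(1-s_k)\mathbb Ed(x_k)^2-\frac{u_k}\kappa\mathbb Ed(x_k)+Ku_k^2.$$
Multiply this by $4M\kappa/\gamma_k$ and add the expectation of (5.1). Since $\gamma_{k+1}\ge\gamma_k$, the quantity $W_k=\mathbb E\phi_k+4M\kappa\,\mathbb Ed(x_k)^2/\gamma_k$ satisfies
$$W_{k+1}\le\Big(1-\frac2k\Big)W_k-\frac4k\,\mathbb EG(x_k)+\frac{K\gamma_k}{k^2}.$$
Multiply by $k^2$, use $k(k-2)\le(k-1)^2$, and sum. This gives $\sum_{k\le t}k\,\mathbb EG(x_k)=O(t\gamma_t)$, and the convexity of $G$ proves (a).

(b) Here $x^*=0$, $f^*=0$, and Assumption 1 holds. By the proof of (a), $V_k=z_k+|y_k|/10$ is bounded by a deterministic constant. For $k\ge2$, we have
$$y_{k+1}=\rho_ky_k+u_k\xi_k,\qquad z_{k+1}\ge\rho_kz_k-s_k\mathbf 1\{z_k\ge0\}+u_k\eta_k.$$
Lemma 3 gives
$$\tfrac18\,\mathbb Ez_k^+\ge\frac{u_k}{100}-s_k-\mathbb E[V_{k+1}-\rho_kV_k].$$
Moreover,
$$\sum_{k=2}^tk(V_{k+1}-\rho_kV_k)=tV_{t+1}+\sum_{k=3}^tV_k=O(t).$$
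The recursion for $z_k$ and $z_2\ge-2$ show by induction that $z_k\ge-2/(k-1)$. Thus $kz_k\ge kz_k^+-4$, and
$$\sum_{k=1}^tk\,\mathbb Ez_k\ge\frac2{25}\sum_{k=2}^tku_k-O(t).$$
Since $u_k$ is eventually nonincreasing, $\sum_{k\le t}ku_k\ge(1-o(1))t^2u_t/2=(1-o(1))t\gamma_t$. Divide by $t(t+1)/2$, and use $f(\bar x_t)\ge\bar z_t$ and $\gamma_t\to\infty$. ∎

The schedule of [13, Proposition 5] has $\gamma_k=\ln^\alpha k$ and $\delta_k=o(1/k)$, so it satisfies these conditions. Its exact order on fixed problems is $\ln^\alpha t/t$. More generally, among the schedules of Proposition 3, the factor in front of $1/t$ can grow arbitrarily slowly, but it cannot be bounded.

## 6. Conclusion

For admissible preset schedules, varying the penalty parameter with time gives at most a constant-factor worst-case advantage over keeping it fixed. This yields the exact trade-off between the convergence rate and the dependence on the regularity constant. The near-optimal asymptotic rates of [13] are consistent with this trade-off, but they lie at the end where the constants are exponential in a power of $\kappa$.

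The lower bounds do not cover parameters that react to observed constraint violations, or methods with momentum or stored gradients. For arbitrary schedules, they also do not cover bounds stated with the Hoffman constant that is uniform over right-hand sides.
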